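# A Short Proof of a Corrected Privacy Theorem for Geo-Shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric privacy lets the distinguishability of two inputs grow with their distance. Athanasiou, Chatzikokolakis and Palamidessi (PoPETs 2025) studied it in the shuffle model. Their main theorem concerns Geo-Shuffle, in which each of $n$ users adds geometric noise with parameter $\varepsilon_{\rm geo}$. It asserts $(\varepsilon,\delta)$ metric privacy with an explicit $\varepsilon$ and a $\delta$ that does not depend on the distance.

That statement is false, so it cannot be proved at full strength. We prove a corrected form in about a page, for the same mechanism and the same $\varepsilon$. For $0<\delta\le1$ and $n\ge5$ (the range in which the formula for $\varepsilon$ makes sense), the privacy inequality holds at every distance $d$ with additive term $\frac\delta4\big(1+e^{\varepsilon d}+e^{\varepsilon_{\rm geo}d/\sqrt n}\big)$. For fixed $\varepsilon_{\rm geo}$, fixed $\delta<1$ and large $n$, the published inequality holds up to a distance of order $\sqrt n$ and fails at a distance of the same order. The proof replaces the original series manipulations by one classical identity for log-concave sequences, which we also prove.

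**Keywords:** Metric Privacy, Shuffle Model, Geometric Mechanism, Log-Concavity

## 1 Introduction

Differential privacy (DP) [9] limits what the output of a computation can reveal about one record. It can be enforced by a trusted curator or, at a cost in accuracy, by the users themselves. The shuffle model [4, 7] lies in between: users add their own noise, and their messages are permuted before the analyst sees them. Metric privacy [6] refines the guarantee, so that close inputs are harder to tell apart than distant ones.

Athanasiou, Chatzikokolakis and Palamidessi [1] combined the two ideas. In their mechanism *Geo-Shuffle*, each user adds geometric noise to an integer, truncates the result and sends it in unary. The analyst learns only the sum of the reports, so each user is also protected by the noise of the others. Theorem 4.1 of [1] quantifies this boost. Its proof compares infinite series of binomial coefficients, using Abel summation and a case analysis on signs and parities.

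It is natural to ask for a shorter argument. The monotonicity sought in those calculations is just the log-concavity of the total noise, which is inherited from the noise of one user. This view also exposes an error. Far from its center, the total noise decays at the same exponential rate as the noise of one user, so the boost cannot persist at all distances with a fixed $\delta$. **Theorem 4.1 of [1] is false as stated, and what we prove is a corrected version.**

### 1.1 Contributions

- We give a short, self-contained privacy proof for Geo-Shuffle with $n\ge5$ users. It keeps the published $\varepsilon$ and has an additive term that depends on the distance. It yields the published inequality within an explicit radius. If $\varepsilon\le1$, it also yields the published parameters at all distances under the weaker definition of [2] (Theorem 3.1).
- We reprove the technical core of [1], its Theorem B.2, in full generality and in a few lines (Proposition 3).
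- We give an explicit counterexample to the published statement. For fixed $\varepsilon_{\rm geo}$ and $\delta<1$, we show that our radius has the optimal order $\sqrt n$ (Section 4).

We do not treat the other two mechanisms of [1].

### 1.2 Background and Related Work

We know of no proof or correction of the Geo-Shuffle theorem besides the argument in [1]. From that argument we keep the event that all noises are small and the Chernoff bound. The reduction from shuffled bits to their sum, also used there, is due to Cheu et al. [7].

That convolution preserves log-concavity is classical; see Menon [13]. Our proof of it is the standard Cauchy–Binet computation from total positivity [12]. The use of a monotone likelihood ratio to reduce privacy to a threshold test is also known. It appears in Balle and Wang [3] for Gaussian noise and in Canonne et al. [5] for discrete Gaussian noise. Dong et al. [8] and Vinterbo [15, Lemma 1] treat symmetric log-concave densities. Our part is to apply these tools to the noise both with and without the truncation event, and to compare the two.

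The closest precursor of our negative result is due to Harrison and Manurangsi [10, Theorem 13]. They showed that, in pure DP, a sum of geometric noises is no more private than one of them. Imola et al. [11] proved a general shuffling bound for metric privacy, in which the additive term also acquires an exponential factor. The recurrence used in Lemma 4.1 is the classical one for Laplace coefficients in celestial mechanics [14].

None of these results is used as a black box.

### 1.3 Plan of the Paper

Section 2 gives the definitions. Section 3 describes Geo-Shuffle, the published claim and the corrected theorem. Section 4 shows why a correction is needed, and Section 5 concludes. The complete proof of the corrected theorem is Appendix A. The remaining proofs are in Appendices B and C.

## 2 Preliminaries and Definitions

### 2.1 Metric Privacy

A dataset is a vector $X=(x_1,\dots,x_n)\in\{0,\dots,k\}^n$, where $k\ge1$. The distance between datasets is $d_X(X,X')=\sum_i|x_i-x_i'|$.

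**Definition 1** ([1, Definition 4]). A mechanism $M$ is *$(\varepsilon,\delta)$-$d_X$-private* if, for all datasets $X,X'$ and all sets $S$ of outputs,
$$\mathbb P[M(X)\in S]\le e^{\varepsilon d}\,\mathbb P[M(X')\in S]+\delta,\qquad d=d_X(X,X').\tag{1}$$

In the weaker definition of Atmaca et al. [2], the additive term is $\delta e^{d}$.

### 2.2 Log-Concave Sequences

**Definition 2.** A summable sequence $v:\mathbb Z\to[0,\infty)$ is *log-concave* if its support is a nonempty interval and $v(y)^2\ge v(y-1)v(y+1)$ for all $y$.

The inequality says that $v(y)/v(y+1)$ is nondecreasing on the support, where the value $\infty$ is allowed. This has three immediate consequences.

- **(L1)** For each $s\ge0$, the ratio $v(y)/v(y+s)$ is nondecreasing on the support.
- **(L2)** If $i\le j$, then $v(i)v(j+1)\le v(i+1)v(j)$.
- **(L3)** If $v$ is symmetric, that is $v(-y)=v(y)$, then $v(y)$ is nonincreasing in $|y|$.

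**Lemma 2.1** (classical). *The convolution of two log-concave sequences is log-concave.*

## 3 Metric Privacy of Geo-Shuffle

**The mechanism.** Fix $\varepsilon_{\rm geo}>0$ and $\delta\in(0,1]$, and put
$$p=e^{-\varepsilon_{\rm geo}},\qquad q=1-(1-\delta/2)^{1/n},\qquad c=\left\lceil\frac1{\varepsilon_{\rm geo}}\ln\frac{2}{(1+p)q}\right\rceil .$$

- *Local Randomizer.* User $i$ independently draws $N_i$ with $\mathbb P[N_i=m]=\frac{1-p}{1+p}p^{|m|}$. The report $Z_i$ is the point of $\{0,\dots,k+2c\}$ nearest to $x_i+c+N_i$. It is sent as $k+2c$ bits, of which $Z_i$ are ones.
- *Shuffler.* All the bits are permuted uniformly. The resulting string is $M(X)$.
- *Analyst.* The sum is estimated as the number of ones minus $nc$.

**The total noise.** Let $Y=\sum_iN_i$ and $f(y)=\mathbb P[Y=y]$. Summing two geometric series gives, for $p<z<1/p$,
$$F(z):=\mathbb E[z^Y]=\left(\frac{(1-p)^2}{(1-pz)(1-p/z)}\right)^{n}.\tag{2}$$
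By the binomial series, $f$ is the case $\beta=n$ of the Symmetric Generalized Discrete Laplace (SGDL) distribution
$$f_\beta(y)=(1-p)^{2\beta}\sum_{j\ge|y|}\binom{\beta+j-1}{j}\binom{\beta+j-|y|-1}{j-|y|}p^{2j-|y|}.\tag{3}$$

### 3.1 The Published Claim

In view of (3), the quantities in Theorem 4.1 of [1], as restated in Appendix B of that paper, are
$$h(r,d)=\frac{f(\lfloor r-d/2\rfloor)}{f(\lfloor r+d/2\rfloor)},\qquad g(r,d)=\max\Big\{h(r,d),\frac1{h(r,d)}\Big\},$$
$$t=\frac{2\varepsilon_{\rm geo}}{\sqrt n},\qquad \alpha=\frac1t\ln\frac{4F(e^t)}{\delta},\qquad \varepsilon=\max_{1\le d\le nk}\frac{\ln g(-\alpha,d)}{d}.\tag{4}$$
The theorem claims that $M$ is $(\varepsilon,\delta)$-$d_X$-private.

From now on, $\varepsilon$ denotes the value in (4). Our results also hold if the maximum is replaced by the supremum over all $d\ge1$. The expectation $F(e^t)$ is finite exactly when $t<\varepsilon_{\rm geo}$, so **we assume $n\ge5$ throughout**.

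### 3.2 Privacy Analysis

**Main idea.** Unless a report is truncated, changing the dataset only translates the number of ones. For a translation by $s\ge0$ and a factor $u\ge1$, the additive cost of a noise sequence $v$ is
$$\Delta_{s,u}(v)=\sum_y\big(v(y)-u\,v(y+s)\big)_+,\qquad\text{where } x_+=\max\{x,0\}.$$
If $v$ is log-concave, only a tail contributes to this sum.

**Accounting for truncation.** Let $H$ be the event that $|N_i|\le c$ for all $i$. On $H$ no report is truncated, whatever the dataset. Put
$$\eta=\mathbb P[\neg H],\qquad f_H(y)=\mathbb P[Y=y,\ H].$$
The sequences $f$ and $f_H$ are the $n$-fold convolutions of $\frac{1-p}{1+p}p^{|m|}$ and of its restriction to $[-c,c]$. Both are symmetric, and both are log-concave by Lemma 2.1.

**Proposition 1.** *Let $s=|\sum_ix_i-\sum_ix_i'|$ and $u\ge1$. For every $S$,*
$$\mathbb P[M(X)\in S]-u\,\mathbb P[M(X')\in S]\ \le\ \eta+\Delta_{s,u}(f_H)\ \le\ \frac{1+u}{2}\,\eta+\Delta_{s,u}(f).$$

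**Bounding the tail.** The number $g(-\alpha,s)$ compares two points that lie about $s/2$ on either side of $\alpha$. The tail that matters therefore starts near $\alpha-s/2$.

**Proposition 2.** *If $s\ge1$ and $u=g(-\alpha,s)$, then $\Delta_{s,u}(f)\le\frac\delta4e^{t(s/2-1)}$.*

The two propositions give the corrected theorem.

**Theorem 3.1.** *Let $n\ge5$, $k\ge1$, $\varepsilon_{\rm geo}>0$ and $\delta\in(0,1]$, and let $t,\varepsilon$ be as in (4). Let $X,X'$ be datasets at distance $d$, and let $S$ be any set of outputs.*

*(a) For every $d$,*
$$\mathbb P[M(X)\in S]\le e^{\varepsilon d}\,\mathbb P[M(X')\in S]+\frac\delta4\Big(1+e^{\varepsilon d}+e^{td/2}\Big).$$

*(b) The published inequality (1) holds if $d\le1$ or $d\le\ln(3/2)/\max\{\varepsilon,t/2\}$.*

*(c) For every $d$, inequality (1) holds with $\delta$ replaced by $\delta\sum_{j=0}^{d-1}e^{\varepsilon j}$. In particular, if $\varepsilon\le1$, then $M$ is $(\varepsilon,\delta)$-private in the sense of [2].*

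The proof does not need the longest step of [1], its Theorem B.2. That result is correct, with "increasing" read as "nondecreasing", and it too follows from Lemma 2.1.

**Proposition 3** ([1, Theorem B.2]). *Let $\beta\ge1$ be real and $0<p<1$, and define $h,g$ using $f_\beta$ in place of $f$. Let $d\ge1$ be an integer and $\rho=d\bmod2$. For integer $r$, the function $g(r,d)$ satisfies $g(r,d)=g(\rho-r,d)$ and is nondecreasing for $r\ge\rho$. Its minimum is attained at $r=0$ and $r=\rho$, and equals $1$ if $d$ is even.*

## 4 Limits of the Privacy Boost

**The gaps in the published argument.** The two growing terms in Theorem 3.1(a) correspond to two gaps in [1].

First, equations (44)–(49) of [1] confine the *noise* to $[-\alpha,\alpha]$, but then maximize the likelihood ratio over *midpoints* $r\in[-\alpha,\alpha]$. The two differ by about $d/2$. This accounts for the term $e^{td/2}$.

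Second, Proposition 3 of [1] requires privacy conditionally on $H$, whereas Theorem B.1 of [1] concerns the unconditioned law $f$. Passing from one to the other accounts for the term $e^{\varepsilon d}$.

**A counterexample.** No other argument can close these gaps. The published $\varepsilon$ is small for large $n$, while any valid parameter must be nearly $\varepsilon_{\rm geo}$ or more for large $k$.

**Lemma 4.1.** *The value in (4) satisfies $\varepsilon\le(p+1/p)(\alpha+3/2)/n$.*

**Proposition 4.** *If $\delta<2/3$ and $M$ is $(\varepsilon',\delta)$-$d_X$-private, then*
$$\varepsilon'\ge\varepsilon_{\rm geo}-\frac1k\left(c\,\varepsilon_{\rm geo}+\ln(k+2c+1)+\frac1n\ln\frac{2}{2-3\delta}\right).$$

Take $n=10^4$ and $\varepsilon_{\rm geo}=0.8$, as in Figure 12 of [1]. Take $k=1000$ and $\delta=10^{-4}$, as in Section 6.2 of [1]. Then $c=25$, $t=0.016$, $\ln F(e^t)<3.8$, $\alpha<900$ and $p+1/p<2.675$. Lemma 4.1 gives $\varepsilon<0.25$, but Proposition 4 shows that every valid parameter exceeds $0.77$. Hence Theorem 4.1 of [1] fails for these values.

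**The range of the boost.** The failure is not confined to large $k$, and the radius in Theorem 3.1(b) has the right order in $n$.

**Theorem 4.2.** *Fix $\varepsilon_{\rm geo}>0$ and $\delta\in(0,1)$. There are positive constants $C_1,C_2,n_0$ such that the following holds for all $n\ge n_0$ and $k\ge1$. With $\varepsilon$ as in (4), inequality (1) holds for all pairs at distance at most $C_1\sqrt n$, and fails for some pair at distance at most $C_2\sqrt n$.*

## 5 Conclusion and Future Work

The privacy analysis of Geo-Shuffle needs only log-concavity, symmetry and a Chernoff bound. For fixed $\varepsilon_{\rm geo}$ and $\delta<1$, the guarantee announced in [1] is valid up to distances comparable to the standard deviation of the total noise. It does not extend to all distances. We have not determined the best constant in this radius, or its dependence on $\delta$ and $\varepsilon_{\rm geo}$.

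## References

[1] A. Athanasiou, K. Chatzikokolakis, and C. Palamidessi. 2025. Enhancing Metric Privacy With a Shuffler. *Proceedings on Privacy Enhancing Technologies* 2025(2), 650–679.

[2] U. I. Atmaca, S. Biswas, C. Maple, and C. Palamidessi. 2024. A Privacy-Preserving Querying Mechanism with High Utility for Electric Vehicles. *IEEE Open Journal of Vehicular Technology* 5, 262–277.

[3] B. Balle and Y.-X. Wang. 2018. Improving the Gaussian Mechanism for Differential Privacy: Analytical Calibration and Optimal Denoising. In *ICML*.

[4] A. Bittau et al. 2017. Prochlo: Strong Privacy for Analytics in the Crowd. In *SOSP*.

[5] C. L. Canonne, G. Kamath, and T. Steinke. 2020. The Discrete Gaussian for Differential Privacy. arXiv:2004.00010.

[6] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. 2013. Broadening the Scope of Differential Privacy Using Metrics. In *PETS*, 82–102.

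[7] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. 2019. Distributed Differential Privacy via Shuffling. In *EUROCRYPT*, 375–403.

[8] J. Dong, A. Roth, and W. J. Su. 2019. Gaussian Differential Privacy. arXiv:1905.02383.

[9] C. Dwork and A. Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science* 9, 211–407.

[10] C. Harrison and P. Manurangsi. 2025. Infinitely Divisible Noise for Differential Privacy: Nearly Optimal Error in the High $\varepsilon$ Regime. arXiv:2504.05202.

[11] J. Imola, A. Roy Chowdhury, and K. Chaudhuri. 2024. Metric Differential Privacy at the User-Level via the Earth Mover's Distance. arXiv:2405.02665.

[12] S. Karlin. 1968. *Total Positivity*, Vol. I. Stanford University Press.

[13] K. V. Menon. 1969. On the Convolution of Logarithmically Concave Sequences. *Proceedings of the AMS* 23, 439–441.

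[14] C. D. Murray and S. F. Dermott. 1999. *Solar System Dynamics*. Cambridge University Press.

[15] S. A. Vinterbo. 2022. Differential Privacy for Symmetric Log-Concave Mechanisms. arXiv:2202.11393.

## A Proof of the Corrected Theorem

**Proof of Lemma 2.1.** Let $v,w$ be log-concave and $\psi=v*w$. Then $\psi$ is summable and its support is an interval. Expanding the product below gives
$$2\big(\psi(m)^2-\psi(m-1)\psi(m+1)\big)=\sum_{i,j}\big[v(i+1)v(j)-v(i)v(j+1)\big]\big[w(m-j)w(m-i-1)-w(m-j-1)w(m-i)\big].$$
By (L2), both brackets are nonnegative if $i\le j$, and both are nonpositive if $i\ge j$. So the sum is nonnegative. ∎

**Proof of Proposition 1.** Given the reports, the output is uniform among the strings with $\sum_iZ_i$ ones. Hence $\mathbb P[M(X)\in S]=\mathbb E\,\varphi(\sum_iZ_i)$ for a function $\varphi:\mathbb Z\to[0,1]$ that does not depend on $X$. On $H$ we have $\sum_iZ_i=\mu+Y$, where $\mu=nc+\sum_ix_i$. Define $\mu'$ from $X'$ in the same way. Then
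$$\mathbb P[M(X)\in S]-u\,\mathbb P[M(X')\in S]\le\eta+\sum_z\varphi(z)\big(f_H(z-\mu)-uf_H(z-\mu')\big)\le\eta+\Delta_{s,u}(f_H).$$
The last step substitutes $y=\pm(z-\mu)$ and uses the symmetry of $f_H$. This is the first inequality.

The second is trivial for $s=0$, so let $s\ge1$. Let $b$ be the least integer with $f_H(b)>uf_H(b+s)$. It exists because $f_H$ has finite support, and $b+s>0$ by (L3). By (L1), $f_H(y)\ge uf_H(y+s)$ for all $y\ge b$. Therefore
$$\begin{aligned}\Delta_{s,u}(f_H)&=\mathbb P[Y\ge b,\ H]-u\,\mathbb P[Y\ge b+s,\ H]\\&=\sum_{y\ge b}\big(f(y)-uf(y+s)\big)-\mathbb P[Y\ge b,\ \neg H]+u\,\mathbb P[Y\ge b+s,\ \neg H]\\&\le\Delta_{s,u}(f)+(u-1)\,\mathbb P[Y\ge b+s,\ \neg H].\end{aligned}$$
Negating all the $N_i$ preserves their joint law and the event $H$, and it negates $Y$. Since $b+s>0$, the last probability is at most $\eta/2$. ∎

**Proof of Proposition 2.** Let $a=\lceil\alpha-s/2\rceil$. By symmetry, $h(-\alpha,s)=f(a+s)/f(a)$, so $u\ge f(a)/f(a+s)$. By (L1), all terms of $\Delta_{s,u}(f)$ with $y\le a$ vanish. Markov's inequality and the definition of $\alpha$ give
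$$\Delta_{s,u}(f)\le\mathbb P[Y\ge a+1]\le F(e^t)e^{-t(a+1)}=\tfrac\delta4e^{t(\alpha-a-1)}\le\tfrac\delta4e^{t(s/2-1)}.\qquad∎$$

**Proof of Theorem 3.1.** The choice of $c$ gives $\mathbb P[|N_i|>c]=2p^{c+1}/(1+p)\le pq$. Hence
$$\eta\le1-(1-q)^n=\frac\delta2,\qquad \eta\le npq\le-p\ln\Big(1-\frac\delta2\Big)\le p\,\delta\ln2.\tag{5}$$
The second chain uses $q\le-\ln(1-q)$ and then convexity in $\delta\in[0,1]$.

Let $s=|\sum_ix_i-\sum_ix_i'|$, so that $s\le d$. If $s=0$, Proposition 1 with $u=1$ gives (a) and (b). Otherwise take $u=g(-\alpha,s)$, which lies in $[1,e^{\varepsilon d}]$ by (4). Propositions 1 and 2 give
$$\mathbb P[M(X)\in S]\le u\,\mathbb P[M(X')\in S]+\frac{1+u}2\,\eta+\frac\delta4e^{t(s/2-1)}.\tag{6}$$

(a) Use $\eta\le\delta/2$, $u\le e^{\varepsilon d}$ and $s\le d$ in (6).

(b) If $d\le\ln(3/2)/\max\{\varepsilon,t/2\}$, the additive term in (a) is at most $\frac\delta4(1+\frac32+\frac32)=\delta$. Now let $d=s=1$. Adjacent values of the law of $N_1$ differ by a factor of at most $1/p$, and convolution preserves this property. So $u\le1/p$. By (5), the additive term in (6) is at most $\eta/p+\delta/4\le(\ln2+\frac14)\delta<\delta$.

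(c) As in the usual group privacy argument [9], join $X$ to $X'$ by $d$ unit steps and apply (b) at each step. If $\varepsilon\le1$, then $\sum_{j<d}e^{\varepsilon j}\le(e^d-1)/(e-1)<e^d$. ∎

## B Monotonicity of the SGDL Ratios

**Proof of Proposition 3.** Let $v(j)=(1-p)^\beta\binom{\beta+j-1}{j}p^j$ for $j\ge0$, and $v(j)=0$ otherwise. Since $\beta\ge1$, the ratio $v(j+1)/v(j)=p(\beta+j)/(j+1)$ is nonincreasing, so $v$ is log-concave. By (3), $f_\beta$ is the convolution of $v$ with its reflection. It is symmetric, and it is log-concave by Lemma 2.1.

By (L1), $h(r,d)$ is nondecreasing in $r$. For integer $r$ we have $\lfloor\rho-r\pm d/2\rfloor=-\lfloor r\mp d/2\rfloor$, and so $h(r,d)\,h(\rho-r,d)=1$. This gives the symmetry of $g$, and $g(0,d)=1$ for even $d$.

If $r\ge\rho$, then $r\ge\rho-r$, so $h(r,d)\ge1$ and $g(r,d)=h(r,d)$. The monotonicity of $g$ and the location of its minima follow. ∎

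## C Limits of the Privacy Boost

**Proof of Lemma 4.1.** Put $K=p+1/p$, so that (2) reads $F(z)=\big((K-2)/(K-z-1/z)\big)^n$. Differentiating gives
$$(K-z-1/z)\,zF'(z)=n(z-1/z)F(z).$$
Comparing the coefficients of $z^m$,
$$(n+m-1)f(m-1)=Km\,f(m)+(n-m-1)f(m+1).$$
For $m\ge1$ the left side is at least $nf(m-1)$. By (L3), the right side is at most $(Km+n)f(m)$. Hence $\ln\big(f(m-1)/f(m)\big)\le Km/n$.

Let $d\ge1$ and $a=\lceil\alpha-d/2\rceil$. Since $F(e^t)\ge1$, we have $\alpha>0$. Thus $0<2a+d<2\alpha+2$, and in particular $|a|<a+d$. It follows that
$$\ln g(-\alpha,d)=\ln\frac{f(|a|)}{f(a+d)}\le\frac Kn\sum_{m=|a|+1}^{a+d}m\le\frac Kn\cdot\frac{d(2a+d+1)}2\le\frac{Kd}n\Big(\alpha+\frac32\Big).\qquad∎$$

**Proof of Proposition 4.** Let $X=(0,\dots,0)$ and $X'=(k,\dots,k)$. Let $S$ be the set of strings with at most $2nc$ ones. On $H$ we have $M(X)\in S$, so $\mathbb P[M(X)\in S]\ge1-\delta/2$ by (5).

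On input $X'$, we have $\mathbb P[Z_i=z]\le p^{k+c-z}$ for all $z\in\{0,\dots,k+2c\}$. This is trivial if $z\ge k+c$. Otherwise $Z_i=z$ forces $N_i\le z-k-c$, which has probability $p^{k+c-z}/(1+p)$. Hence $\mathbb E[p^{Z_i}]\le(k+2c+1)p^{k+c}$, and Markov's inequality gives
$$\mathbb P[M(X')\in S]\le p^{-2nc}\prod_i\mathbb E[p^{Z_i}]\le\big((k+2c+1)p^{k-c}\big)^n.$$
Since $d_X(X,X')=nk$, privacy implies
$$1-\tfrac32\delta\le\big(e^{\varepsilon'k}(k+2c+1)p^{k-c}\big)^n.$$
Taking logarithms gives the claim. ∎

**Proof of Theorem 4.2.** All constants below depend only on $\varepsilon_{\rm geo}$ and $\delta$. Since $e^t+e^{-t}-2=O(1/n)$, formula (2) gives $F(e^t)=O(1)$, and so $\alpha=O(\sqrt n)$. By Lemma 4.1, $\varepsilon\le C/\sqrt n$ for some constant $C$. Theorem 3.1(b) now gives the first assertion.

For the second, let $\sigma^2$ be the variance of $N_1$, and let $\Phi$ be the standard normal distribution function. Since $\Phi(-\lambda)\le e^{-\lambda^2/2}$ for $\lambda>0$, and $\delta<1$, we can fix $\lambda>0$ with
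$$\Phi(\lambda)-e^{2C\lambda\sigma}\Phi(-\lambda)>\delta.\tag{7}$$
Put $d=\lceil2\lambda\sigma\sqrt n\rceil$, which is at most $n$ for large $n$. Let $X$ be the zero dataset, and let $X'$ have $d$ entries equal to $1$ and the rest $0$. Let $S$ be the set of strings with at most $nc+d/2$ ones.

On any dataset, truncation changes the number of ones by at most $R=\sum_i(|N_i|-c)_+$. By (5),
$$\mathbb E R=\frac{n\,\mathbb P[|N_1|>c]}{1-p}\le\frac{npq}{1-p}=O(1).$$
So $R/\sqrt n\to0$ in probability, and the central limit theorem gives
$$\mathbb P[M(X)\in S]\ge\mathbb P[Y+R\le d/2]\to\Phi(\lambda),\qquad \mathbb P[M(X')\in S]\le\mathbb P[Y-R\le-d/2]\to\Phi(-\lambda).$$
Also $e^{\varepsilon d}\le e^{Cd/\sqrt n}\to e^{2C\lambda\sigma}$. None of these bounds depends on $k$. By (7), inequality (1) fails for $X,X',S$ once $n$ is large enough. ∎
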